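# Single-index quantile regression with unbounded covariates: a sharp threshold between normality and stalling

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62G20

*Keywords:* Alternating minimization; Conditional quantile; Heavy tails; Local linear smoothing; Semiparametric model

**Abstract.** Wu, Yu and Yu estimate a single-index quantile model by alternating local linear and linear quantile regressions. Their normal limit for the index assumes an index density bounded away from zero. We determine how far this assumption can be relaxed, for smooth models whose errors have bounded variance and depend on the covariates only through the index. Let the covariates have tail exponent ν > 3, and let the bandwidth be nonrandom and of order $n^{-\kappa}$, with 1/8 < κ < 1/3. Then the normal limit holds from every root-n consistent start if and only if ν(1 − 4κ) > 3. At the recommended order $n^{-1/5}$, this means ν > 15. For 5 < ν ≤ 15 the algorithm returns any root-n consistent start unchanged, with probability tending to one. For normal covariates and regular independent errors the threshold is κ = 1/4.

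## 1. Introduction

This paper concerns the model

$$\theta_\tau(x)=g_0(x^\top\gamma_0) \tag{1}$$

for the τth conditional quantile of $y$ given $x\in\mathbb R^d$. The link $g_0$ is unknown, and $\gamma_0$ is a unit vector with positive first component. Wu, Yu and Yu [1] estimate $\gamma_0$ by an alternating algorithm started at a root-n consistent value. Their Theorem 3 states that

$$\sqrt n(\hat\gamma-\gamma_0)\xrightarrow{D}N\big(0,\tau(1-\tau)C_1^+C_0C_1^+\big), \tag{2}$$

with $C_0,C_1$ as in Section 3. They assume that the density of $x^\top\gamma_0$ is bounded away from zero on its support. This excludes every unbounded index, and none of the three simulation designs in [1] satisfies it. Since (2) involves only second moments of $x$, one might expect a few moments to be an adequate substitute.

We show that, at the bandwidth order recommended in [1], the tail exponent must exceed fifteen. Above this threshold, each iteration asymptotically halves the influence of the starting value, and (2) holds without trimming. For exponents in (5, 15], the algorithm does not move at all. This happens even with a linear link, independent normal errors and multivariate $t$ covariates.

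The algorithm adapts the minimum average variance method of Xia et al. [2]. Xia [3] analyzed a trimmed least squares version and found the contraction factor 1/2. The closest work is Kong and Xia [4], who prove geometric contraction and asymptotic normality for a quantile version. Their preprint uses unnormalized kernel weights, a quadratic penalty in the direction of the current iterate, and expansions on a compact set. It assumes three derivatives of the link, $nh^4\to\infty$ and $nh^5=O(\log n)$. Theorem 1 below needs no penalty or compact set and uses two derivatives of the link, although our error model is narrower than theirs. Other estimators of $\gamma_0$ are studied in [5–7]. We know of no earlier necessary tail condition for an algorithm of this type.

Two familiar facts lie behind the lower bound. Local linear fits are unstable in nearly empty windows [8], and block coordinate descent can stop at a kink of a nonsmooth objective [9]. Our contribution is to find exactly when the kinks created by a vanishing fraction of the sample outweigh all the remaining data.

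Section 2 describes the algorithm. The results are in Section 3, examples in Section 4 and conclusions in Section 5. The Appendix contains the proofs.

## 2. The model and estimation

### 2.1. The algorithm

Let $(x_i,y_i)$, $i\le n$, be i.i.d., with $d\ge2$ and τ fixed. Put $u_i=x_i^\top\gamma_0$ and $\varepsilon_i=y_i-g_0(u_i)$. Write $x_{ij}=x_i-x_j$, and similarly $u_{ij}$ and $y_{ij}$. Let $\psi(s)=\tau-1\{s<0\}$ and $\rho(s)=s\psi(s)$. For a unit vector γ, define

$$t_{ij}=x_{ij}^\top\gamma/h,\qquad \omega_{ij}=K(t_{ij})\Big/\sum_{l=1}^nK(t_{lj}).$$

One iteration of the algorithm of [1] consists of two steps.

*Step 1.* For each $j$, called an *anchor*, let $(a_j,b_j)$ minimize $\sum_i\omega_{ij}\rho(y_i-a-bx_{ij}^\top\gamma)$. Denote the residuals by $\hat\varepsilon_{ij}$.

*Step 2.* Minimize over $v\in\mathbb R^d$

$$Q_\gamma(v)=\sum_j\sum_i\omega_{ij}\,\rho(\hat\varepsilon_{ij}-b_jx_{ij}^\top v). \tag{3}$$

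The next iterate is $\gamma+v$, rescaled to have unit length and positive first component.

Step 1 is taken to be a function of the pairs $(x_i^\top\gamma,y_i)$ and to return a basic solution, as the simplex method does. Thus the line passes through two points with positive weights and distinct index values. If there are no two such points, we set $b_j=0$. Any minimizer may be used in Step 2.

The iterates are denoted by $\hat\gamma^{(k)}$. We say that the algorithm *stalls* at γ if $v=0$ is the unique minimizer of (3).

### 2.2. Bandwidth and sparse windows

Suppose that $h\asymp n^{-\kappa}$ and that the index density decays like $|u|^{-\nu-1}$. Define

$$R=(nh)^{1/(\nu+1)},\qquad N=R/h\asymp n^{\vartheta},\qquad \vartheta=\frac{1+\kappa\nu}{1+\nu}. \tag{4}$$

The following heuristic explains the threshold. At distance $R$ from the origin, about $N$ windows contain exactly two points. The line fitted in such a window interpolates both points and has slope of order $1/h$. The points are about $R$ apart in $\mathbb R^d$, so the window gives (3) a kink of size $R/h=N$ at $v=0$. These kinks add up to $N^2\log n$, where the logarithm comes from unusually close pairs. The bulk of the sample contributes a gradient of order $\sqrt n$. The two balance at $\vartheta=1/4$.

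## 3. Large sample properties

### 3.1. Asymptotic normality

Below, $c$ and $C$ are positive constants that may change from line to line.

**Assumptions**

(i) $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$ and is nonincreasing on $[0,1]$. The bandwidth is nonrandom, and $h\asymp n^{-\kappa}$ with $1/8<\kappa<1/3$.

(ii) $x$ has a density, and $P(\|x\|>s)\le Cs^{-\nu}$ for some $\nu>3$. The density $p$ of $u=x^\top\gamma_0$ is positive and continuously differentiable, and

$$p(u)\le C(1+|u|)^{-\nu-1},\qquad |p'|\le Cp(1+|\log p|),\qquad E(\|x\|^4\mid u)\le C(1+|u|)^4.$$

The function $\mu(u)=E(x\mid u)$ has bounded first and second derivatives, and $\Sigma(u)=\operatorname{var}(x\mid u)$ is continuous.

(iii) Given $x$, the error has τth quantile zero and a density $f(\cdot\mid u)\le C$ that depends only on $u$. The value $f(0\mid u)\ge c$ is continuous in $u$. Also $|f(s\mid u)-f(0\mid u)|\le C|s|$ and $E(\varepsilon^2\mid u)\le C$.

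(iv) $g_0$ is not constant and has bounded first and second derivatives.

Put

$$C_0=E\{g_0'(u)^2\Sigma(u)\},\qquad C_1=E\{f(0\mid u)g_0'(u)^2\Sigma(u)\},$$

$$\xi_n=n^{-1/2}\sum_i\psi(\varepsilon_i)g_0'(u_i)\{x_i-\mu(u_i)\}.$$

The null space of both matrices is spanned by $\gamma_0$, and $C_1^+$ is the Moore–Penrose inverse.

**Theorem 1.** *Under Assumptions (i)–(iv), let $\vartheta<1/4$ and $\hat\gamma^{(0)}-\gamma_0=O_p(n^{-1/2})$. Then*

$$\sup_{k\ge0}\Big\|\sqrt n(\hat\gamma^{(k)}-\gamma_0)-2^{-k}\sqrt n(\hat\gamma^{(0)}-\gamma_0)-(1-2^{-k})C_1^+\xi_n\Big\|\xrightarrow{P}0.$$

*In particular, $\hat\gamma^{(k_n)}$ satisfies (2) whenever $k_n\to\infty$.*

**Proof.** See Appendix A.5. □

### 3.2. The lower bound

The next assumption says that the tail exponent is no larger than ν.

(v) The density of $x$ is at least $c\|x\|^{-d-\nu}$ at all sufficiently distant points of some open cone.

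**Theorem 2.** *Under Assumptions (i)–(v), let $\vartheta\ge1/4$. Fix $\epsilon>0$ and put*

$$r_n=\min\{n^{2\vartheta-1}(\log n)^{1/2},\ n^{-3\vartheta/2-\epsilon}\}.$$

*With probability tending to one, the algorithm stalls at every unit vector γ with $\|\gamma-\gamma_0\|\le r_n$. Consequently, if $1/4\le\vartheta<1/3$, every root-n consistent start satisfies*

$$P\big(\hat\gamma^{(k)}=\hat\gamma^{(0)}\text{ for all }k\big)\to1.$$

**Proof.** See Appendix A.6. □

In both theorems the start may depend on the sample in any way. Since $\vartheta<1/4$ is equivalent to $\nu(1-4\kappa)>3$, they give the exact threshold.

**Corollary 1.** *Under Assumptions (i)–(v), let $k_n\to\infty$. Then $\hat\gamma^{(k_n)}$ satisfies (2) for every root-n consistent start if and only if $\nu(1-4\kappa)>3$.*

For $\vartheta\ge1/3$, the ball in Theorem 2 is smaller than a root-n neighborhood. The next result treats that range, and also normal covariates, for starts that are independent of the sample.

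**Theorem 3.** *Let $x$ be spherical $t_\nu$ with $\nu>3$, or standard normal, in which case put $\vartheta=\kappa$. Assume (i), (iii) and (iv). Let ε be independent of $x$, with a positive, continuously differentiable density of finite Fisher information. If $\vartheta\ge1/4$, then for every $M$,*

$$\inf_{\|\gamma\|=1,\ \|\gamma-\gamma_0\|\le M/\sqrt n}P(\text{the algorithm stalls at }\gamma)\to1.$$

**Proof.** See Appendix A.7. □

The obstruction belongs to the algorithm, and it can be removed at no asymptotic cost.

**Proposition 1.** *Under Assumptions (i)–(iv), let $\nu\ge4$ and $\kappa<1/4$. If the outer sum in (3) is restricted to anchors with $\|x_j\|\le\log n$, then the conclusions of Theorem 1 hold whatever the value of ϑ.*

**Proof.** See Appendix A.5. □

## 4. Examples

### 4.1. Example 1

A nonsingular multivariate $t_\nu$ distribution with $\nu>3$ satisfies (ii) and (v). Indeed, μ is linear, and given $u$ the remaining coordinates are $t_{\nu+1}$ with scale of order $1+|u|$. Under the other assumptions, Theorems 1 and 2 give the following outcomes for every root-n consistent start.

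| Order of $h$ | Limit (2) holds | Start is returned unchanged |
|---|---|---|
| $n^{-1/6}$ | ν > 9 | 4 < ν ≤ 9 |
| $n^{-1/5}$ | ν > 15 | 5 < ν ≤ 15 |
| $n^{-2/9}$ | ν > 27 | 6 < ν ≤ 27 |
| $n^{-1/4}$ | no finite ν | ν > 8 |

For a concrete case, take spherical $t_\nu$ covariates, $g_0(u)=u$, independent normal errors and $h\asymp n^{-1/5}$. Start from the normalized slope of a linear quantile regression on the first $\lfloor n/L\rfloor$ observations, with $L>1$ fixed. Its asymptotic covariance is $L$ times that in (2). If ν = 16, the iterations remove the factor $L$. If ν = 15, it remains after any number of iterations.

### 4.2. Example 2

Normal covariates satisfy (ii) for every ν, so Theorem 1 applies for all $1/8<\kappa<1/4$. In particular, (2) holds from any root-n consistent start in Example 3 of [1], which has normal covariates and exponential errors. Theorem 3 shows that, with normal errors for instance, the range cannot be extended to $\kappa=1/4$.

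## 5. Conclusions

Under our regularity conditions, the normal limit in [1] extends to unbounded covariates exactly when $\nu(1-4\kappa)>3$. Beyond this boundary, windows with two observations prevent the algorithm from moving, because the normalized weights give them the same total weight as full windows. Discarding distant anchors restores the limit for $\nu\ge4$ and $\kappa<1/4$. We have not treated data-driven bandwidths, exponents $\nu\le3$, or values of κ outside (1/8, 1/3).

## Appendix

### A.1. Preliminaries

We quote two inequalities. Let $\mathcal F$ be a class of VC type with envelope Φ. This means that its $L_2(Q)$ covering numbers at radius $\epsilon\|\Phi\|_{Q,2}$ are at most $(C/\epsilon)^C$ for all finitely supported $Q$. For i.i.d. $V_i$, put $\mathbb S=\sup_{\phi\in\mathcal F}|\sum_i\{\phi(V_i)-E\phi(V_i)\}|$.

**Maximal inequalities** ([10, Theorem 2.14.1]; [11, Corollary 5.1]). *For $q\ge2$,*

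$$\|\mathbb S\|_q\le C_q\Big\|\Big\{\sum_i\Phi(V_i)^2\Big\}^{1/2}\Big\|_q. \tag{5}$$

*If $\sup_\phi E\phi^2\le\sigma^2\le\|\Phi\|_2^2$ and $\Lambda=1+\log(\|\Phi\|_2/\sigma)$, then*

$$E\mathbb S\le C\big\{\sigma\sqrt{n\Lambda}+\Lambda\|\max_i\Phi(V_i)\|_2\big\}. \tag{6}$$

The classes below are either Lipschitz in γ, or are built by sums and products from fixed functions, indicators of half-spaces, and $K(t)$ or $tK(t)$ with $t$ affine. They are therefore of VC type with uniform constants [12].

Fix $\eta\in(0,\kappa/4)$ and a radius $r=r(n)\ge0$ such that

$$r\,n^{1/\nu+3\eta}\le h. \tag{7}$$

Let Γ be the set of unit vectors within $r$ of $\gamma_0$. Write $\Delta=\gamma-\gamma_0$ and $\Pi=I-\gamma_0\gamma_0^\top$. Put

$$s_j=1+\|x_j\|,\qquad m_j=nhp(u_j),\qquad I_j=\{i\ne j:|u_{ij}|\le2h\},\qquad X_j=s_j+\max_{i\in I_j}\|x_i\|.$$

Let $E_j$ and $P_j$ be conditional on $x_j$.

Call $j$ *typical* if $\|x_j\|\le n^{1/\nu+\eta}$ and $p(u_j)\ge n^{-2}$. By (ii), all anchors are typical with probability tending to one. We argue on this event, and sums over $j$ inside expectations run over typical anchors. For $\gamma\in\Gamma$ we then have

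$$rs_j\le2hn^{-2\eta},\qquad |x_{ij}^\top\gamma-u_{ij}|\le2hn^{-2\eta}. \tag{8}$$

In particular, only points of $I_j\cup\{j\}$ receive positive weight.

For typical $j$, Assumption (ii) gives $p(u)=p(u_j)\{1+O(h\log n)\}$ on $|u-u_j|\le2h$. Hence $|I_j|$ is conditionally binomial with mean at most $Cm_j$, and $E_jX_j^4\le Cs_j^4(1+m_j)$. Integrating the bound $nhp(u)\le C\{R/(1+|u|)\}^{\nu+1}$ and using $\nu>3$, we obtain

$$E\sum_j\frac{s_j^k}{1+m_j}\le CNR^k\quad(0\le k\le2),\qquad E\sum_js_jm_j^{-1/2}\le C\sqrt{n/h}. \tag{9}$$

Optimality in Step 1 provides subgradients $\psi^*_{ij}\in\partial\rho(\hat\varepsilon_{ij})$ with

$$\sum_i\omega_{ij}\psi_{ij}^*=\sum_i\omega_{ij}\psi_{ij}^*t_{ij}=0. \tag{10}$$

Thus $G_j^*=\sum_i\omega_{ij}\psi^*_{ij}x_{ij}$ is orthogonal to γ. Let $q_j(v)$ be the contribution of anchor $j$ to $Q_\gamma(v)-Q_\gamma(0)$. Writing $v=\alpha\gamma+w$ with $w\perp\gamma$, convexity gives

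$$q_j(v)\ge-b_jG_j^{*\top}w. \tag{11}$$

### A.2. Regular anchors

To rescale the weakly curved direction of (3), put $D_\gamma=I+(h^{-1}-1)\gamma\gamma^\top$. Define

$$\zeta_{ij}=D_\gamma x_{ij}=x_{ij}+(1-h)t_{ij}\gamma,\qquad z_{ij}=x_i-\mu(u_j)-h\mu'(u_j)t_{ij}.$$

For an affine function $L$, and $\phi_{ij}$ equal to $(1,t_{ij})^\top$, $z_{ij}$ or $\zeta_{ij}$, let

$$S_j(L,\phi)=\frac1{m_j}\sum_{i\in I_j}K(t_{ij})\psi\{y_i-L(x_i)\}\phi_{ij},\qquad W_j=\frac1{m_j}\sum_{i\in I_j}K(t_{ij}).$$

A bar denotes the $E_j$-expectation with $L$ and γ held fixed. Put

$$Z_j^\circ=1+\sqrt{m_j}\,\sup\big\{\|(S_j-\bar S_j)(L,(1,t)^\top)\|+|W_j-\bar W_j|\big\},$$

where the supremum is over $\gamma\in\Gamma$ and $L(x)=a+b(x-x_j)^\top\gamma$. Also put

$$Z_j=Z_j^\circ+\frac{\sqrt{m_j}}{s_j}\Big\{\sup\|(S_j-\bar S_j)(L,\phi)\|+\frac{X_j}{m_j}\Big\},$$

where the supremum is over $\gamma\in\Gamma$, all affine $L$, and $\phi\in\{z,\zeta\}$. If $m_j\ge1$, then (5) shows that $E_jZ_j^2\le C$ and that every moment of $Z_j^\circ$ is bounded.

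Call $j$ *regular* if $Z_j^\circ\le c_0\sqrt{m_j}$, where $c_0$ is a small constant. This forces $m_j\ge c_0^{-2}$. For every $a>0$,

$$P_j(j\text{ is irregular})\le C_a(1+m_j)^{-a}. \tag{12}$$

Finally, define the positive definite matrix

$$H=2C_1+k_2E\{f(0\mid u)g_0'(u)^2\}\gamma_0\gamma_0^\top,\qquad k_2=\int t^2K(t)\,dt.$$

**Lemma 1.** *Let $G_j=\sum_i\omega_{ij}\psi_{ij}\zeta_{ij}$, with any $\psi_{ij}\in\partial\rho(\hat\varepsilon_{ij}-b_j\zeta_{ij}^\top\lambda)$. Uniformly in these choices, in $\gamma\in\Gamma$ and in $\|\lambda\|\le r$,*

$$\sum_{j\ \mathrm{regular}}b_jG_j=\sqrt n\,\xi_n-nC_1\Delta-nH\lambda+O_p(N^2)+o_p(\sqrt n+nr).$$

**Proof.** Call a term *negligible* if the sum of its norms over regular anchors is $O_p(N^2)+o_p(\sqrt n+nr)$. Put $\sigma_j=Z_jm_j^{-1/2}+rs_j$ and $e_j=\sigma_j+h^2$. The following terms are negligible:

$$s_j\sigma_j^2/h,\qquad s_j\sigma_jh\log n,\qquad s_jh^4,\qquad n^{-\eta/4}s_j(h/m_j)^{1/2},\qquad n^\eta s_jm_j^{-3/4}. \tag{13}$$

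For the first four, use (8), (9) and $\kappa>1/8$. For the last, (9) and the Cauchy–Schwarz inequality bound the expected sum by $Cn^\eta h^{1/4}n^{1/4}N=o(\sqrt n+N^2)$.

*(a) The local fit.* For a line $L(x)=a+b(x-x_j)^\top\gamma$, put $\beta=(a-g_0(u_j),\,h\{b-g_0'(u_j)\})^\top$. For $i\in I_j$,

$$L(x_i)-g_0(u_i)=\beta_1+\beta_2t_{ij}+O(h^2+r\|x_{ij}\|).$$

By (iii), $f$ is bounded below near zero. Replacing $t_{ij}$ by $u_{ij}/h$ changes the local mean of $K(t_{ij})(\beta_1+\beta_2t_{ij})^2$ by $o(\|\beta\|^2)$. Hence, for $\|\beta\|$ below a fixed constant,

$$-\beta^\top\bar S_j(L,(1,t)^\top)\ge c\|\beta\|^2-C\|\beta\|(h^2+rs_j).$$

Sampling error and the term $i=j$ change the left side by at most $C\|\beta\|Z_j^\circ m_j^{-1/2}$. For regular $j$ and small $c_0$, the local objective therefore has an outward subgradient at every point of a circle of radius $C(Z_j^\circ m_j^{-1/2}+h^2+rs_j)$. By convexity,

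$$|a_j-g_0(u_j)|+h|b_j-g_0'(u_j)|\le C(Z_j^\circ m_j^{-1/2}+h^2+rs_j)\le Ce_j. \tag{14}$$

Also, $W_j^+=W_j+K(0)/m_j$ lies in $[1/2,2]$, and $|W_j^+-1|\le C(\sigma_j/h+h\log n)$.

*(b) Decomposition.* Let $L_j$ be the fitted line, and put $L_j^\lambda(x)=L_j(x)+b_j(x-x_j)^\top D_\gamma\lambda$. The difference $\zeta_{ij}-z_{ij}$ is affine in $t_{ij}$, so (10) gives $\sum_i\omega_{ij}\psi_{ij}^*(\zeta_{ij}-z_{ij})=0$. Almost surely, no hyperplane contains more than $d+1$ of the points $(x_i,y_i)$. It follows that

$$W_j^+G_j=T_j+O(X_j/m_j),\qquad T_j=S_j(L_j,z)+S_j(L_j^\lambda,\zeta)-S_j(L_j,\zeta). \tag{15}$$

The remainder is negligible, since $E_jX_j/m_j\le Cs_jm_j^{-3/4}$. Let $\bar T_j$ be $T_j$ with $\bar S_j$ in place of $S_j$.

*(c) The drift.* Let $F$ be the distribution function of $f(\cdot\mid u_i)$. Put

$$\ell=a_j+b_ju_{ij}-g_0(u_i),\qquad \ell'=b_jx_{ij}^\top\Delta,\qquad \ell''=b_j\zeta_{ij}^\top\lambda.$$

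With $a_j,b_j$ held fixed, $-\bar T_j$ is $(n-1)/m_j$ times the $E_j$-expectation of

$$1\{i\in I_j\}K(t_{ij})\Big[z_{ij}\{F(\ell)-\tau\}+z_{ij}\{F(\ell+\ell')-F(\ell)\}+\zeta_{ij}\{F(\ell+\ell'+\ell'')-F(\ell+\ell')\}\Big].$$

Where the weight is positive, $|\ell|\le Ce_j$ and $|\ell'|+|\ell''|\le Ce_j(s_j+\|x_i\|)/s_j$.

In the first term, replace γ by $\gamma_0$ in $K(t_{ij})z_{ij}$, at a cost of $O(e_jrs_j^2/h)$. Now ℓ depends only on $u_i$, and $E_j(z_{ij}\mid u_i)=O(h^2)$. The resulting term is thus $O(h^2e_j)$.

In the other two terms, write each increment of $F$ as its length times an average of $f$. Replace $b_j$ by $g_0'(u_j)$ in the length, and then replace the average by $f(0\mid u_i)$. This also costs $O(e_jrs_j^2/h)$. With $\tilde x_j=x_j-\mu(u_j)$, continuity and the symmetry of $K$ give

$$\begin{aligned}\bar T_j={}&-g_0'(u_j)f(0\mid u_j)\big[\Sigma(u_j)\Delta+\{\Sigma(u_j)+\tilde x_j\tilde x_j^\top+k_2\gamma_0\gamma_0^\top\}\lambda\big]\\&+O\{h^2e_j+e_jrs_j^2/h+\pi_n(x_j)rs_j^2\}.\end{aligned} \tag{16}$$

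Here the functions $\pi_n$ are nonrandom and uniformly bounded, and they tend to zero pointwise. The remainder is negligible by (13) and dominated convergence.

Equations (15) and (16) imply $\|G_j\|+\|T_j\|\le Cs_j(\sigma_j+h^4)$. By (a) and (13), the difference $b_jG_j-g_0'(u_j)T_j$ is therefore negligible.

Call a typical anchor *dense* if $m_j\ge n^\eta$. By (12), all dense anchors are regular with probability tending to one. The sum of $s_j^2$ over the other anchors is $o_p(n)$. So the law of large numbers applied to (16) gives

$$\sum_{j\ \mathrm{regular}}g_0'(u_j)\bar T_j=-nC_1\Delta-nH\lambda+O_p(N^2)+o_p(\sqrt n+nr).$$

*(d) The stochastic part.* With probability tending to one, $Z_j^\circ\le n^\eta$ for all regular $j$. Put $\bar e_j=C(n^\eta m_j^{-1/2}+hn^{-\eta})$. By (14), both $L_j$ and $L_j^\lambda$ then satisfy

$$|L(x)-g_0(x^\top\gamma_0)|\le\bar e_j(s_j+\|x\|)/s_j$$

throughout the window. Over all $(L,\gamma)$ with this property, apply (6) to the functions

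$$1\{i\in I_j\}K(t_{ij})\big[\psi\{y_i-L(x_i)\}-\psi(\varepsilon_i)\big]\phi_{ij}.$$

Their second moments are at most $Cs_j^2\bar e_jm_j/n$, and $\|\max_i\Phi\|_2\le Cs_jm_j^{1/4}$. Hence replacing every sign in $T_j-\bar T_j$ by $\psi(\varepsilon_i)$ causes an error dominated by a variable with $E_j$-mean at most

$$Cs_j\{(\bar e_j/m_j)^{1/2}+m_j^{-3/4}\}\log n.$$

This is negligible by (13).

After this replacement the two ζ terms cancel, leaving $m_j^{-1}\sum_{i\in I_j}K(t_{ij})\psi(\varepsilon_i)z_{ij}$. Let $S_j^0$ be its value at $\gamma_0$. The summands are Lipschitz in γ with constant $C(s_j+\|x_i\|)^2/h$. By (5), the supremum over Γ of the difference from $S_j^0$ has mean at most $Crs_j^2/(h\sqrt{m_j})$, so it is negligible. By (9), the sum of $\|S_j^0\|$ over anchors with $1\le m_j<n^\eta$ is $O_p(n^\eta hN^2)$.

It remains to consider

$$\sum_{j\ \mathrm{dense}}g_0'(u_j)S_j^0=\sum_i\psi(\varepsilon_i)B_i,\qquad B_i=\sum_{j\ne i,\ j\ \mathrm{dense}}\frac{g_0'(u_j)}{m_j}K(u_{ij}/h)\,z_{ij}\big|_{\gamma=\gamma_0}.$$

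Given $x_i$, the mean of $B_i$ is bounded by $Cs_i$ and converges to $g_0'(u_i)\tilde x_i$. Its conditional variance is at most $Cs_i^2n^{-\eta}$. Thus $E\|B_i-g_0'(u_i)\tilde x_i\|^2\to0$. The signs $\psi(\varepsilon_i)$ are independent and centered given all covariates, so the sum equals $\sqrt n\,\xi_n+o_p(\sqrt n)$. □

### A.3. Irregular anchors

**Lemma 2.** *Fix $\epsilon>0$. The following bounds are uniform in $\gamma\in\Gamma$.*

*(a) If $r\le N^{-2}n^{-\epsilon}$, then for every $\epsilon'>0$,*

$$\sum_{j\ \mathrm{irregular}}\sum_i\omega_{ij}|b_j|\,\|\zeta_{ij}\|=O_p(N^{2+\epsilon'}).$$

*(b) If $r\le N^{-3/2}n^{-\epsilon}$ and $A=(\log n)^{1/4}$, then for all $v=\alpha\gamma+w$ with $w\perp\gamma$,*

$$\sum_{j\ \mathrm{irregular}}\min\{q_j(v),0\}\ge-O_p(ANR/h)\|w\|-o_p(N)|\alpha|.$$

**Proof.** Put $Y_j=\max_{i\in I_j}|y_{ij}|$. For $l=1,2$, let $\delta_{lj}(\gamma)$ be the $l$th smallest of the values $|x_{ij}^\top\gamma|$, $i\in I_j$, or infinity if there is none. Write $\delta_{lj}=\delta_{lj}(\gamma_0)$ and $\delta_{0j}=h$.

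Comparison with the constant fit $y_j$ gives $\omega_{ij}|\hat\varepsilon_{ij}|\le CY_j$ for all $i$, including $i=j$. Moreover, $\omega_{ij}\le\omega_{jj}$ and $b_jx_{ij}^\top\gamma=y_{ij}+\hat\varepsilon_{jj}-\hat\varepsilon_{ij}$. Therefore

$$\omega_{ij}|b_j|\,|x_{ij}^\top\gamma|\le CY_j. \tag{17}$$

Suppose that $i\in I_j$, $\hat\varepsilon_{ij}\ne0$ and $b_j\ne0$. The fitted line interpolates some $i'\in I_j$ other than $i$. The same identity, applied to $i'$, gives $\omega_{ij}|b_j||x_{i'j}^\top\gamma|\le CY_j$. Together with (17), this yields

$$\omega_{ij}|b_j|\le CY_j/\delta_{2j}(\gamma)\qquad\text{if }i\in I_j\text{ and }\hat\varepsilon_{ij}\ne0. \tag{18}$$

Thus the terms of (3) that can decrease are controlled by the second nearest neighbor.

Define

$$U_{lj}=1\{j\text{ irregular}\}\,(X_j/s_j)(1+Y_j)|I_j|\,h/\delta_{lj}.$$

Given $x_j$ and all index values, the covariates and errors are independent. So $(X_j/s_j)(1+Y_j)$ has conditional second moment at most $C(1+|I_j|)^2$. Given $x_j$ and $|I_j|=k$, we have $P(\delta_{lj}\le sh)\le(Cks)^l$ for $l=1,2$.

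Take $0<q<1$ if $l=1$, and $0<q<2$ otherwise. The preceding bounds show that a slightly higher moment of $U_{lj}$ grows at most polynomially in $m_j$. Hölder's inequality and (12) then give $E_jU_{lj}^q\le C(1+m_j)^{-2}$. By (9),

$$E\sum_jU_{lj}^q\le CN,\qquad E\sum_j(s_jU_{lj})^q\le CNR^q. \tag{19}$$

For irregular $j$ with $\delta_{lj}<\infty$, it follows that, uniformly,

$$|\delta_{lj}(\gamma)/\delta_{lj}-1|\le rX_j/\delta_{lj}\le(r/h)\max_js_jU_{lj}=O_p(rRN^{1/q}/h). \tag{20}$$

For (a), take $l=1$ and $q$ close to 1. Then (20) tends to zero. By (17), the sum in question is at most

$$\frac Ch\sum_js_jU_{1j}\le\frac Ch\Big\{\sum_j(s_jU_{1j})^q\Big\}^{1/q}=O_p(N^{1+1/q}).$$

For (b), take $l=2$ and $q$ close to 2, so that (20) again tends to zero. If $\delta_{1j}\ge h/A$, then (8), (11) and (17) give

$$q_j(v)\ge-CAs_jU_{0j}\|w\|/h.$$

If $\delta_{1j}<h/A$, we discard the terms of $q_j$ with zero residual, which are nonnegative. Then (18) gives

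$$q_j(v)\ge-CU_{2j}(|\alpha|+s_j\|w\|/h).$$

By (19) with $q=1$, the coefficients of $\|w\|$ sum to $O_p(ANR/h)$. In the second case $U_{1j}\ge A$, so the coefficients of $|\alpha|$ sum to at most

$$C\sum_jU_{2j}(U_{1j}/A)^{1/4}\le CA^{-1/4}\Big(\sum_jU_{2j}^{3/2}\Big)^{2/3}\Big(\sum_jU_{1j}^{3/4}\Big)^{1/3}=o_p(N).\qquad\square$$

### A.4. Isolated pairs

**Lemma 3.** *Assume also (v) and $rN\log n\to0$. With probability tending to one, there is a set $\mathcal J$ of irregular anchors such that, for all $\gamma\in\Gamma$ and $v=\alpha\gamma+w$ with $w\perp\gamma$,*

$$\sum_{j\in\mathcal J}q_j(v)\ge c\big(N|\alpha|+N^2\|w\|\log n\big).$$

**Proof.** The cone in (v) contains a cylinder

$$\mathcal C=\{x:x^\top\gamma_0\in J,\ \|\Pi x-z_0\|\le\varrho\},$$

where $z_0\perp\gamma_0$ and $J$ is a nondegenerate compact interval that excludes zero. Choose $c_K>0$ with $K\ge K(0)/2$ on $[-c_K,c_K]$.

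Let $l$ range over the integers with $n^{-\eta}\le2^{-l}\le c_K/4$. Their number is of order $\log n$. Let $e$ range over an orthonormal basis of $\gamma_0^\perp$ and its negatives. Say that $j$ has *type* $(l,e)$ if $I_j=\{i\}$, both $x_i$ and $x_j$ lie in $R\mathcal C$, and

$$|y_{ij}|\ge c,\qquad 2^{-l}h\le u_{ij}<2^{1-l}h,\qquad \|\Pi x_{ij}/R-\varrho e/2\|\le\varrho/(4\sqrt d).$$

We first count these anchors. The probability that $x_j$ lies in a fixed central part of $R\mathcal C$ is at least $cR^{-\nu}=cN/n$. Given such an $x_j$, the probability that $x_i$ meets its conditions is at least

$$cR^{-d-\nu}R^{d-1}2^{-l}h=c2^{-l}/n.$$

The condition on $y_{ij}$ has probability at least 1/2 for small $c$, because $f$ is bounded. The window contains no further point with probability at least $(1-C/n)^n\ge c$. Hence the expected number of anchors of type $(l,e)$ is at least $cN2^{-l}$.

An interval of length $2h$ contains at most two anchors with $|I_j|=1$. So replacing one observation changes the count by a bounded amount. It has no effect unless the old or new index value is within $2h$ of $RJ$, which has probability $O(N/n)$. The Efron–Stein inequality therefore bounds the variance by $CN$. By Chebyshev's inequality, all the counts exceed $cN2^{-l}$ except with probability $O(n^{2\eta}N^{-1}\log n)=o(1)$.

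Let $\mathcal J$ consist of the anchors of all types. They are irregular for small $c_0$, since $W_j^+\le2K(0)/m_j$. For $j\in\mathcal J$, (8) gives $u_{ij}/2\le x_{ij}^\top\gamma\le2u_{ij}$. Thus $\omega_{ij}\ge1/3$, both residuals vanish, and $b_j=y_{ij}/x_{ij}^\top\gamma$. Writing $v=\alpha_0\gamma_0+w_0$ with $w_0\perp\gamma_0$, we get

$$q_j(v)=\omega_{ij}\rho(-b_jx_{ij}^\top v)\ge c\,\big|\alpha_0+x_{ij}^\top w_0/u_{ij}\big|.$$

Choose $e$ so that $|e^\top w_0|\ge\|w_0\|/\sqrt d$ and $\alpha_0e^\top w_0\ge0$. Each anchor of type $(l,e)$ then contributes at least $c(|\alpha_0|+2^lN\|w_0\|)$. Summing over $l$ gives $c(N|\alpha_0|+N^2\|w_0\|\log n)$.

Finally, $|\alpha|\le|\alpha_0|+r\|w_0\|$ and $\|w\|\le\|w_0\|+r|\alpha_0|$. Since $rN\log n\to0$, the lemma follows. □

### A.5. Proof of Theorem 1 and Proposition 1

Take $r=M/\sqrt n$. Since $\kappa+1/\nu=\vartheta(1+1/\nu)<4\vartheta/3$, condition (7) holds for small η. Since $\vartheta<1/4$, Lemma 2(a) applies, and its bound is $o_p(\sqrt n)$ for small $\epsilon'$.

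Combining this with Lemma 1, every subgradient of $\lambda\mapsto Q_\gamma(D_\gamma\lambda)$ equals

$$nH(\lambda-\lambda^*)+o_p(\sqrt n),\qquad \lambda^*=\tfrac12\big(n^{-1/2}C_1^+\xi_n-\Pi\Delta\big),$$

uniformly in $\gamma\in\Gamma$ and $\|\lambda\|\le r$. On the event $\|C_1^+\xi_n\|\le M/2$, we have $\|\lambda^*\|\le3r/4$. By convexity, every minimizer is then $\lambda=\lambda^*+o_p(n^{-1/2})$.

Now

$$\gamma+D_\gamma\lambda=(1+\gamma^\top\lambda/h)\gamma+(I-\gamma\gamma^\top)\lambda,$$

where $\gamma^\top\lambda/h=o_p(1)$. Also $\Pi\Delta=\Delta+O(n^{-1})$. So the next iterate $\gamma^+$ satisfies, uniformly on Γ,

$$\gamma^+-\gamma_0=\tfrac12(\gamma-\gamma_0)+\tfrac12n^{-1/2}C_1^+\xi_n+o_p(n^{-1/2}).$$

On the same event, apart from a set of vanishing probability, this map sends Γ into itself. Iterating it and summing the geometric series of remainders gives the expansion when $\hat\gamma^{(0)}\in\Gamma$. Letting $M\to\infty$ removes both restrictions. The limit (2) follows from $\xi_n\xrightarrow{D}N(0,\tau(1-\tau)C_0)$.

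For Proposition 1, restrict all sums over anchors to $\|x_j\|\le\log n$. Then (9) holds with $R=\log n$ and $N=R/h$, and $N^{2+\epsilon'}=o(\sqrt n)$ for small $\epsilon'$. Condition (7) holds because $\kappa+1/\nu<1/2$. The conditional probability that an anchor is retained and dense still tends to one, locally uniformly in its index value. The proofs of Lemmas 1 and 2(a), and the argument above, therefore apply. □

### A.6. Proof of Theorem 2

Take $r=r_n$. Since $\kappa+1/\nu<4\vartheta/3$ and $r\le n^{-3\vartheta/2-\epsilon}$, condition (7) holds for small η. The conditions of Lemmas 2(b) and 3 also hold.

Apply Lemma 1 with $\lambda=0$ and $\psi_{ij}=\psi_{ij}^*$, so that $G_j=G_j^*$. Because $\vartheta\ge1/4$,

$$\sup_{\gamma\in\Gamma}\Big\|\sum_{j\ \mathrm{regular}}b_jG_j^*\Big\|=O_p(N^2+\sqrt n+nr)=O_p\big(N^2\sqrt{\log n}\big).$$

We use (11) for regular anchors, Lemma 3 for $\mathcal J$, and Lemma 2(b) for the rest. Uniformly in $\gamma\in\Gamma$ and $v$,

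$$Q_\gamma(v)-Q_\gamma(0)\ge\{c-o_p(1)\}\big(N|\alpha|+N^2\|w\|\log n\big).$$

With probability tending to one, this is positive for all $v\ne0$.

If $1/4\le\vartheta<1/3$ and ϵ is small, then $\sqrt n\,r_n\to\infty$. Any root-n consistent start then lies in Γ with probability tending to one. □

### A.7. Proof of Theorem 3

Let $P_\gamma$ be the law of the sample when the true direction is γ. The family is differentiable in quadratic mean, because the Fisher information of $f$ is finite, $g_0'$ is bounded and $E\|x\|^2<\infty$. Hence $P_{\gamma_0}$ and $P_{\gamma_n}$ are mutually contiguous whenever $\gamma_n-\gamma_0=O(n^{-1/2})$ [13, Lemma 7.6, Theorem 7.2 and Example 6.5].

By rotation invariance, the $P_{\gamma_n}$-probability of stalling at $\gamma_n$ equals the $P_{\gamma_0}$-probability of stalling at $\gamma_0$. It therefore suffices to treat $\gamma=\gamma_0$. For $t_\nu$ covariates, this is Theorem 2.

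For normal covariates, take $r=0$. Redefine $R$ by $nhp(R)=1$, so that $R\asymp\sqrt{\log n}$, and put $N=1/(hR)$. Since

$$\min\{nhp(u),\,1/(nhp(u))\}\le\exp\big(-R\,\big||u|-R\big|/2\big),$$

we have $E\sum_js_j^k(1+m_j)^{-2}\le CNR^k$ for $0\le k\le2$. So (19) and Lemma 2(b) remain valid. The negative contribution of irregular anchors is at most

$$O_p\{h^{-2}(\log n)^{1/4}\}\|w\|+o_p(N)|\alpha|.$$

In the proof of Lemma 3, replace $R\mathcal C$ by $\{x:R\le x^\top\gamma_0\le R+1/R,\ \|\Pi x\|\le1\}$, replace $\Pi x_{ij}/R$ by $\Pi x_{ij}$, and take $\varrho=1$. On this set $nhp(u)\asymp1$, so each count again has mean at least $cN2^{-l}$ and variance $O(N)$. An anchor of the chosen type now contributes at least $c(|\alpha|+2^l\|w\|/h)$. Hence

$$\sum_{j\in\mathcal J}q_j(v)\ge c\big(N|\alpha|+h^{-2}\sqrt{\log n}\,\|w\|\big). \tag{21}$$

For regular anchors, (10) gives

$$\sum_{j\ \mathrm{regular}}b_jG_j^*=\sum_i\chi_i\,\Pi x_i,\qquad \chi_i=\sum_{j\ \mathrm{regular}}b_j\omega_{ij}\psi_{ij}^*.$$

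With $r=0$, the $\chi_i$ can be taken to depend only on the pairs $(u_l,y_l)$. They are thus independent of the centered normal vectors $\Pi x_i$.

Cover $[u_i-h,u_i+h]$ by boundedly many intervals of length $c_Kh$. The anchors in each interval contribute at most 2 to $\sum_j\omega_{ij}$, so this sum is bounded. The Cauchy–Schwarz inequality and (14) now give

$$\sum_i\chi_i^2\le C\sum_{j\ \mathrm{regular}}b_j^2=O_p(n+Rh^{-3}).$$

Since $\kappa\ge1/4$, (11) shows that regular anchors contribute at least $-O_p(h^{-2})\|w\|$. The bound (21) dominates both negative contributions, so $v=0$ is the unique minimizer with probability tending to one. □
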